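# Non-Convergence of Hebbian/Anti-Hebbian Learning with Arbitrarily Fast Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with Hebbian feedforward synapses and anti-Hebbian lateral synapses are a standard model of unsupervised learning with local rules. The two kinds of synapses work against each other, and the usual way to stabilize them is to let inhibition learn faster than excitation. Existing theory supports this practice for linear neurons. We show that it does not guarantee convergence in two nonlinear models, the sparse coding network of Földiák and the correlation game of Seung and Zung. On a suitable finite dataset, the feedforward weights of two neurons in the first model, or four in the second, approximately follow any prescribed inward-pointing vector field on a ball. One dataset works for all learning rates in the first model, and for all ratios of learning rates above any prescribed level in the second. Consequently, from an open set of initial conditions, the online algorithms fail to converge with probability arbitrarily close to one, even under two-timescale step sizes. We also show that fast inhibition does suppress persistent motion in the correlation game when neural responses are exact optimizers.

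## 1 INTRODUCTION

Local learning rules let a network build a representation without labels or backpropagated errors. Hebbian feedforward synapses tune each neuron to the inputs that activate it, while anti-Hebbian lateral synapses keep different neurons from learning the same feature. Each synapse is trained on activity that all the synapses jointly produce, so it is not evident that learning ever settles.

Formally, a network of $k$ neurons has feedforward weights $W\in\mathbb R^{k\times n}$ and inhibitory parameters $\mu$, which include a lateral weight matrix $L$. An input $x$ produces the drive $b=Wx$ and the response $y=\mathsf y(b,\mu)$. The averaged learning rules have the form
$$\dot W=\mathbb E[yx^\top]-(\text{decay}),\qquad \dot L=\rho\,(\mathbb E[yy^\top]-D),\tag{1}$$
where $D$ holds target correlations. The networks of Földiák (1990) and of Seung and Zung (2017) are both of this kind.

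When $y$ exactly maximizes a payoff, these rules can be read as gradient descent-ascent, with $L$ as a Lagrange multiplier. This suggests that learning should converge once $\rho$ is large, since the multipliers equilibrate and $W$ then follows a gradient. To our knowledge, this expectation has been neither proved nor refuted for either network. We refute it for both.

Informally, our results are as follows. Theorem 1 states that Földiák's network with two neurons can emulate arbitrary dynamics, uniformly over all learning rates. Theorem 2 states the same for the correlation game with four neurons, uniformly over $\rho\ge\rho_0$, for any prescribed $\rho_0>0$. Corollary 1 concludes that the online algorithms need not converge. Theorem 3 identifies the cause in the correlation game: with exact responses, the long-run motion of $W$ vanishes as $\rho\to\infty$.

The mechanism is geometric. An exact maximizer is the gradient of a convex function of the drive, so it can only jump along the normal of a discontinuity surface. Földiák's network rounds its activities, and the correlation game settles for a local maximizer. Both operations produce jumps in other directions, and Hebbian learning turns these into rotational motion.

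Section 2 reviews related work, and Section 3 defines the models. Section 4 constructs arbitrary dynamics from jumps, and Section 5 applies the construction to the two networks. Section 6 concludes, and Appendix A proves Theorem 2.

## 2 BACKGROUND

In Földiák (1990), the author showed by simulation that Hebbian, anti-Hebbian and threshold plasticity together learn sparse codes. Zylberberg et al. (2011) adapted these rules to spiking neurons. In Seung and Zung (2017), the authors derived a network of rectified neurons from a zero-sum game, and noted that its learning dynamics carry no general guarantee against limit cycles. For a softened version of this game, Luther et al. (2019) found empirically that learning can converge when inhibition is the faster process and may fail otherwise. Seung (2019) gave a Lyapunov function for descent-ascent on twice differentiable payoffs that satisfy a curvature condition.

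The sharpest results concern linear neurons. In Pehlevan et al. (2018), the authors found the exact learning-rate thresholds for local stability of the optimal solutions. These solutions lose stability only when lateral learning is too slow. Centorrino et al. (2025) studied global convergence with fully separated timescales. Lipshutz and Lipshutz (2026) established it for equal timescales and conjectured it for all faster lateral rates. Linear responses are exact optimizers, so our counterexamples do not bear on that conjecture.

Several ideas below have precedents. A mismatch between the response rule and the energy is the known reason that Kohonen's map is not a gradient system (Erwin et al., 1992; Heskes, 1999). Embedding prescribed dynamics in a structured system appears in Smale (1976), Funahashi and Nakamura (1993) and Vakulenko (2000), and generating a vector field by doubling its variables is classical. Those works design the couplings of the system. Here the learning rule and the number of neurons are fixed, and we design the data.

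To confine the inhibitory parameters, we treat their dynamics as a stable system with a bounded perturbation (Khalil, 2002, Chapter 9). Dong et al. (2023) use this technique for learning flows that omit part of a gradient. We need bounds that are uniform in the learning rates, and prove them directly.

## 3 RESPONSES, FLOWS, AND SWITCHES

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\theta=(W,\mu)$ for the state. Some coordinates of $\theta$ are clipped at zero after each update. A state is **admissible** if these coordinates are nonnegative. Let $F(\theta)$ be the expected update before clipping, per unit of feedforward step size.

Since $F$ may be discontinuous, we use a generous notion of solution. A **$\nu$-trajectory** is an absolutely continuous curve such that, for almost every $t$,
$$\dot\theta(t)\in\overline{\operatorname{conv}}\{F(\theta'):\theta'\text{ admissible},\ |\theta'-\theta(t)|\le\nu\}+\Gamma(t).$$
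The clipping term $\Gamma(t)\ge0$ is supported on clipped coordinates whose value is at most $\nu$. A **trajectory** is a $\nu$-trajectory for every $\nu>0$. This includes classical and Filippov solutions. The learning rates may vary with time.

We call a network **universal** over a set of learning rates if the following holds. Let $X$ be any continuous vector field on the closed unit ball of any $\mathbb R^m$, with $\langle X(\zeta),\zeta\rangle<0$ for $|\zeta|=1$, and let $\epsilon_0>0$. Then there are a finitely supported input distribution, a bounded open set $\mathcal U$ of states, a linear map $\Pi$, and constants $c_0,\nu>0$, all independent of the learning rates, such that:

1. The readout $\zeta=\Pi W$ maps $\mathcal U$ onto the open unit ball. Every value is attained at a state whose clipped coordinates are positive.
2. Every $\nu$-trajectory that starts in $\mathcal U$ stays there and satisfies
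$$|\dot\zeta-c_0X(\zeta)|\le c_0\epsilon_0\quad\text{for almost every }t\ge0.\tag{2}$$

Our sets $\mathcal U$ are defined by finitely many strict inequalities $V_i<0$. We call the face $V_i=0$ **repelling** if $V_i$ decreases along $\nu$-trajectories in $\mathcal U$ near that face. If all faces are repelling, there can be no first exit time.

In every proof, $\nu$ is chosen last. Replacing $\theta$ by $\theta'$ then adds arbitrarily little to the error terms before they are multiplied by learning rates. All our estimates are also preserved by convex combinations. We use these two facts without further comment.

Finally, a **switch** at $\mu^*$ consists of a drive $b^\circ$, responses $y^\pm$, and a $C^1$ function $\phi$ with $\phi(b^\circ)=0$, such that:

- $\mathsf y$ is bounded near $(b^\circ,\mu^*)$;
- $\mathsf y$ is jointly continuous at $(b,\mu^*)$ for all $b$ near $b^\circ$ with $\phi(b)\ne0$;
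- $\mathsf y(b,\mu^*)\to y^\pm$ as $b\to b^\circ$ with $\pm\phi(b)>0$.

Its **normal** is $\nabla\phi(b^\circ)$, which we may rescale by a positive factor. Its **jump** is $y^+-y^-$.

### 3.1 EXAMPLES

#### 3.1.1 Földiák's network

Here $\mu=(\tau,L)$, where $\tau$ is a vector of thresholds and $L\ge0$ is symmetric with zero diagonal. Fix a gain $\lambda>0$ and a target activity $p\in(0,1)$, and let $f(a)=1/(1+e^{-\lambda a})$. For each input, the neural dynamics $\dot v=f(b-\tau-Lv)-v$ run to equilibrium, and the response is $y_i=\mathbb 1[v_i>1/2]$. Writing $W_i$ for row $i$, the increments are
$$W_i:\ \eta\,y_i(x^\top-W_i),\qquad L_{ij}:\ \eta\alpha\,(y_iy_j-p^2)\ \ (i\neq j),\qquad \tau_i:\ \eta\gamma\,(y_i-p).\tag{3}$$
The lateral weights are clipped at zero, and $\alpha,\gamma>0$ are the relative learning rates.

#### 3.1.2 The correlation game

Here $\mu=L$ is symmetric with positive diagonal, and $x$, $W$ and $L$ are nonnegative. The response is obtained by coordinate ascent on $y^\top b-\frac12y^\top Ly$ over $y\ge0$:
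$$y_i\leftarrow\Big(b_i-\sum_{j\ne i}L_{ij}y_j\Big)_+\Big/L_{ii}.\tag{4}$$
We start from $y=0$, sweep the neurons in a fixed order, and take the limit, or any limit point. The iterates satisfy $0\le y_i\le(b_i)_+/L_{ii}$. Each step increases the payoff by at least $L_{ii}/2$ times its squared length, so every limit point is a fixed point.

The game is defined by a convex penalty on $W$. We take weight decay plus synaptic competition,
$$\Phi(W)=\tfrac12|W|^2+\tfrac\kappa2|W\mathbf 1-w_0\mathbf 1|^2,\qquad\kappa,w_0>0.$$
Let $D$ have diagonal entries $1$ and off-diagonal entries $d$. The increments, each followed by clipping, are
$$W:\ \eta\,(yx^\top-\nabla\Phi(W)),\qquad L:\ \eta\rho\,(yy^\top-D).\tag{5}$$

## 4 ANALYSIS OF THE FLOW GENERATED BY SWITCHES

In this section, we show that four suitable switches generate arbitrary dynamics, provided that $\mu$ stays near $\mu^*$.

**Assumption 1 (Two mirrored pairs of switches).** There are a matrix $P\in\mathbb R^{2\times k}$ and four switches at $\mu^*$, indexed by $j=(i,\pm)$ with $i\in\{1,2\}$. Switch $j$ has normal $P^\top\ell_j$, where $\ell_j=(1,\pm a_i)$. Its projected jump is $g_j:=P(y_j^+-y_j^-)=c_i(1,\pm a_i')$, where $c_i>0$. Moreover,
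$$a_ia_i'<1,\qquad a_1a_1'\ne a_2a_2',\qquad a_1a_2'\ne a_2a_1'.$$

Adding and subtracting the matrices $g_j\ell_j^\top$ within each pair shows that they form a basis of $\mathbb R^{2\times2}$. In particular, $P$ is onto. Their sum is $k_0\operatorname{diag}(1,1-\lambda_0)$ for some $k_0,\lambda_0>0$.

First, we build a continuous field from these vectors.

**Proposition 1 (Emulation by increasing functions).** *Suppose Assumption 1 holds, and fix $X$ and $\epsilon_0$. There are $h>0$, a bounded open set $\mathcal Z\subset\mathbb R^{2\times2m}$, and a finite sum*
$$\mathcal F(z)=\sum g_j\,\xi^\top\,\psi(\ell_j^\top z\xi)\tag{6}$$
*with the following properties. Each term has its own switch $j$, unit vector $\xi$, and continuous strictly increasing function $\psi$ on $[-2,2]$, and $|\ell_j^\top z\xi|<2$ on $\overline{\mathcal Z}$. For curves satisfying*
$$|\dot z+z-\mathcal F(z)|\le h^3,\tag{7}$$
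*all faces of $\mathcal Z$ are repelling. The first $m$ entries $\zeta$ of the first row of $z$ range over the open unit ball on $\mathcal Z$, and satisfy (2) with $c_0=h^2$.*

*Proof.* By uniform approximation, we may assume that $X$ is polynomial. Denote the rows of $z$ by $u=(\zeta,\zeta')$ and $v$. Let $Q$ be the symmetric matrix that swaps the two halves of $\mathbb R^{2m}$, and set
$$A(u)=-\tfrac K2|\zeta'|^2,\qquad B(u)=\langle\zeta',X(\zeta)\rangle,\qquad K=1+\max_{|\zeta|\le1}|X'(\zeta)|.$$
Then
$$Q\nabla B(u)+\nabla A(u)=\big(X(\zeta),\ X'(\zeta)^\top\zeta'-K\zeta'\big).\tag{8}$$

Expand the matrix units as $e_ae_b^\top=\sum_jc_j^{ab}g_j\ell_j^\top$, and define
$$U_j(w)=\frac{|w|^2}{2k_0}+h\Big(\tfrac12c_j^{12}w^\top Qw+\lambda_0c_j^{21}B(w)\Big)+h^2c_j^{11}A(w),$$
$$\mathcal F(z)=\sum_jg_j\nabla U_j(z^\top\ell_j)^\top,\qquad\mathcal Z=\{|\zeta|<1,\ |\zeta'|<1,\ |v-h\nabla B(u)|<h^2\}.$$
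On $\overline{\mathcal Z}$ we have $|v|=O(h)$, so $|z^\top\ell_j|<2$ for small $h$.

The quadratic parts of $U_j$ can be summed exactly. For the remaining part, Taylor expansion about $u$ gives
$$\sum_jc_j^{21}g_j\nabla B\big(u+(\ell_j)_2v\big)^\top=e_2\nabla B(u)^\top+O(|v|^2),$$
because $\sum_jc_j^{21}g_j=e_2$ and $\sum_jc_j^{21}(\ell_j)_2g_j=0$. Thus (7) implies, on $\mathcal Z$,
$$\dot u=hQv+h^2\nabla A(u)+O(h^3),\qquad\dot v=-\lambda_0\big(v-h\nabla B(u)\big)+O(h^3).$$
With $\tilde v=v-h\nabla B(u)$, this becomes
$$\dot u=h^2\big(Q\nabla B(u)+\nabla A(u)\big)+O(h^3),\qquad\dot{\tilde v}=-\lambda_0\tilde v+O(h^3).$$
By (8), for small $h$ all three faces are repelling and (2) holds.

It remains to obtain the form (6). Powers of linear forms span the polynomials. Hence, for a finite list of unit vectors $\xi$, each of $A(w)$, $B(w)$ and $w^\top Qw$ is a sum of univariate polynomials in the variables $\xi^\top w$. Enlarge the list by completing each vector to an orthonormal basis. Then $\sum_\xi(\xi^\top w)^2$ is a positive multiple of $|w|^2$. It follows that $U_j(w)=\sum_\xi U_{j,\xi}(\xi^\top w)$, where each $U_{j,\xi}''$ is a positive constant plus $O(h)$ on $[-2,2]$. Take $\psi=U_{j,\xi}'$. ∎

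Next, we realize $\mathcal F$ with network responses. A **probe** $r$ consists of a switch $j_r$, a unit vector $\xi_r$, a cut point $\beta_r$ and a weight $\omega_r>0$. Given a scale $\delta>0$, its base drive is
$$b_r=b_{j_r}^\circ-\delta\beta_r\,P^\top\ell_{j_r}/|P^\top\ell_{j_r}|^2.$$
Let $\bar y$ bound $|\mathsf y|$ near the four switches.

**Proposition 2 (Realization by probes).** *There are finitely many probes and a constant $B_0$, with $P\{Z\in\mathbb R^{k\times2m}:|Z|<B_0\}\supset\mathcal Z$, for which the following holds. For every sufficiently small $\delta$ there is $\varrho_0>0$ such that, if*

- *$|\mu-\mu^*|\le\varrho_0$,*
- *each $y_r$ is the response to a drive within $\varrho_0$ of $b_r+\delta Z\xi_r$, and*
- *$|\dot Z+Z-\sum_r\omega_ry_r\xi_r^\top|\le\varrho_0$,*

*then the faces of*
$$\{|Z|<B_0,\ PZ\in\mathcal Z\}\tag{9}$$
*are repelling, and $z=PZ$ satisfies (7) on this set.*

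*Proof.* Approximate each $\psi$ in (6) by a staircase $\psi(-2)+\sum\omega\,\mathbb 1[\,\cdot>\beta]$ with distinct cut points in $[-2,2]$. Let its step heights and its uniform error be at most $\epsilon_1$. Each step defines a probe. A nonzero constant $\psi(-2)$ defines a probe with vector $\operatorname{sign}(\psi(-2))\xi$, weight $|\psi(-2)|$ and cut point $-3$. Give each of these probes a partner with the same switch and weight, the opposite vector, and cut point $3$.

Let $\varsigma\in(0,1)$ be less than half the smallest spacing of cut points within a staircase. Call a probe decided at $z$ if $|\ell_{j_r}^\top z\xi_r-\beta_r|\ge\varsigma$. Probes with cut point $\pm3$ are always decided, and at most one probe per staircase is undecided. Since responses near the switches are bounded by $\bar y$, the undecided probes and the staircase approximation together cause an error $O(\epsilon_1)$. Fix $\epsilon_1$ so that this error is at most $h^3/4$. Put $\Omega=\sum_r\omega_r$, and choose $B_0>2\Omega\bar y$ large enough for the stated inclusion.

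Uniformly on the closure of (9),
$$\phi_{j_r}(b_r+\delta Z\xi_r)=\delta\,(\ell_{j_r}^\top z\xi_r-\beta_r)+o(\delta).$$
Therefore, as $\delta\to0$, the response of a decided probe at $\mu^*$ tends uniformly to $y^+_{j_r}$ or $y^-_{j_r}$, according to the sign of the bracket. For fixed $\delta$, these drives form a compact set of continuity points. Perturbing the drive and $\mu$ by a small enough $\varrho_0$ thus changes the responses arbitrarily little.

Partners always lie on the negative side. A decided probe and its partner therefore contribute
$$\omega_r\,g_{j_r}\xi_r^\top\,\mathbb 1[\ell_{j_r}^\top z\xi_r>\beta_r]$$
to $P\sum_r\omega_ry_r\xi_r^\top$, up to an arbitrarily small error. Hence this sum is within $h^3/2$ of $\mathcal F(z)$, and (7) holds for small $\varrho_0$. Proposition 1 handles the faces coming from $\mathcal Z$. The face $|Z|=B_0$ is repelling because $|\sum_r\omega_ry_r\xi_r^\top|<B_0/2$. ∎

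## 5 ANALYSIS OF THE LEARNING FLOWS

We now split the input into context and signal coordinates, $x=(x^c,x^s)$, and correspondingly write $W=(W^c,W^s)$. Most inputs have $x^s=0$ and hold $(W^c,\mu)$ near a fixed value. The probes are rare inputs with large signal parts, so they control $W^s$ while barely affecting the other variables.

**Theorem 1 (Universality of Földiák's network).** *For every $p\in(0,1)$ and $\lambda>0$, the network (3) with two neurons is universal over all $\alpha,\gamma>0$.*

*Proof.* Write $L$ for the single lateral weight, and set
$$W^*=\begin{pmatrix}1&p\\p&1\end{pmatrix},\qquad\tau_1^*=\tau_2^*=\frac{1+p}2,\qquad L^*=\min\Big\{\frac{1-p}4,\frac1\lambda\Big\}.$$

*Responses.* Near $L^*$ we have $L\sup f'<1$, so the neural dynamics have a unique, globally attracting equilibrium. Its first coordinate is the fixed point of the contraction $v\mapsto f(b_1-\tau_1-Lf(b_2-\tau_2-Lv))$. This fixed point exceeds $1/2$ exactly when the image of $1/2$ does. Hence $y_i=\mathbb 1[\phi_i>0]$, where
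$$\phi_1=b_1-\tau_1-Lf(a),\qquad a=b_2-\tau_2-L/2,$$
and $\phi_2$ is defined symmetrically. Note that
$$\nabla_{(\tau_1,\tau_2,L)}\phi_1=\big(-1,\ Lf'(a),\ -f(a)+Lf'(a)/2\big).$$
Fix $M>L^*$ so that, at $\mu^*$, this vector is entrywise within $0.1$ of $(-1,0,0)$ for $a=-M$, and of $(-1,0,-1)$ for $a=M$. At $\mu^*$, we have $\phi_2<0$ if $a\le-M$ and $\phi_2>0$ if $a=M$.

*Switches.* The drives with $\phi_1=0$ and $a=-iM$, for $i=1,2$, are switches with jump $e_1$ and normal $(1,-q_i)$. Here $q_i=L^*f'(-iM)\in(0,1)$ and $q_1\ne q_2$. Exchanging the neurons and reversing the orientation gives switches with jump $-e_2$ and normal $(q_i,-1)$. Assumption 1 holds with
$$P=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad a_i=\frac{1-q_i}{1+q_i},\qquad a_i'=1.$$
Take the probes, $\delta$ and $\varrho_0$ from Proposition 2.

*Data.* For small $\epsilon$, we use three groups of inputs. The first two have $x^s=0$.

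- The contexts $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ have probabilities $(1-p)^2-11\epsilon$, $p(1-p)-4\epsilon$, $p(1-p)-4\epsilon$ and $p^2-2\epsilon$.
- Contexts $A_1$, $A_2$ and $A_3$ have probabilities $8\epsilon$, $8\epsilon$ and $4\epsilon$. At $(W^*,\mu^*)$, the context $A_1$ has $\phi_1=0$ and $a=-M$, the context $A_2$ is its mirror image, and $A_3$ has $\phi_1=0$ and $a=M$.
- Probe $r$ is the input $((W^*)^{-1}b_r,\ R\xi_r)$, with probability $\epsilon\omega_r/\Omega$, where $R^2=p\Omega\delta/\epsilon$.

These probabilities sum to one. Put $Z=RW^s/\delta$, and define $\mathcal U$ by (9) and
$$|W^c-W^*|<\varrho^2,\qquad|\tau_i-\tau_i^*|<\varrho,\qquad|L-L^*|<2\varrho.$$
We choose $\varrho$ small, then $\epsilon$ much smaller than $\varrho^2$, and then $\nu$.

*Invariance.* At $(W^*,\mu^*)$, the first group has $y=x^c$, with strict inequalities. This persists on $\mathcal U$. Hence $\mathbb Ey_i=p+O(\epsilon)$ and
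$$\dot W^c=-p(W^c-W^*)+O(\epsilon),$$
so the face for $W^c$ is repelling. Counting probabilities gives, on $\mathcal U$,
$$\mathbb Ey_i-p\in8\epsilon\,y_i(A_i)+[-6\epsilon,-\epsilon],\qquad\mathbb E[y_1y_2]-p^2\in4\epsilon\,y_1(A_3)+[-2\epsilon,-\epsilon].$$
Thus $\dot\tau_i$ is positive if $y_i(A_i)=1$ and negative otherwise. Likewise, $y_1(A_3)$ determines the sign of $\dot L$.

On the face $\tau_1-\tau_1^*=\varrho$, we have $\phi_1(A_1)\le-0.7\varrho+O(\varrho^2)<0$, so $\tau_1$ decreases. On the face $L-L^*=2\varrho$, we have $\phi_1(A_3)\le(1+0.1-1.8)\varrho+O(\varrho^2)<0$, so $L$ decreases. The opposite faces and those for $\tau_2$ are treated in the same way. These signs do not depend on $\alpha$ or $\gamma$.

Finally, probe $r$ receives the drive $b_r+\delta Z\xi_r+O(\varrho^2)$, and our choice of $R$ gives
$$\dot Z=p\Big(\sum_r\omega_ry_r\xi_r^\top-Z+O(\epsilon)\Big).$$
Propositions 1 and 2 apply in the time variable $pt$. They give the remaining faces, and (2) with $c_0=ph^2$. ∎

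In this example the neural dynamics have a unique equilibrium, and the jumps come from rounding. The next theorem shows that the phenomenon also occurs without rounding.

**Theorem 2 (Universality of the correlation game).** *For every $d\in(0,1/2)$ and $\kappa,w_0,\rho_0>0$, the network (4)–(5) with four neurons is universal over all $\rho\ge\rho_0$. The inputs are nonnegative. On $\mathcal U$, the entries of $W$ and the diagonal of $L$ are bounded away from zero.*

*Proof.* See Appendix A. ∎

We now pass to the online algorithms. Suppose the inputs are independent and the step sizes are deterministic, with feedforward step sizes that sum to infinity. The relative rates may change at every step, subject to $\rho\ge\rho_0$ in the correlation game. In particular, they may tend to infinity. Let $\Sigma$ be the sum of the squares of all step sizes, including the lateral and threshold steps.

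**Corollary 1 (Non-convergence).** *For each of the two networks, there are a finitely supported input distribution, a nonempty open set of admissible initial states, and a constant $C$, such that from these states:*

1. *No trajectory converges.*
2. *The online iterates of $W$ fail to converge with probability at least $1-C\Sigma$.*

*Proof.* Take $X(\zeta)=(\frac14-|\zeta|^2)\zeta+(-\zeta_2,\zeta_1)$ on $\mathbb R^2$ and $\epsilon_0=0.01$. Start in $\mathcal U$ with $0.4<|\zeta|<0.6$. By (2), every $\nu$-trajectory remains in this annulus, with angular speed between $0.975c_0$ and $1.025c_0$. This proves the first claim.

Write each online increment as its conditional mean before clipping, a martingale difference, and a clipping term. Stop the martingale when the iterate is farther than $\nu$ from $\mathcal U$. Until then, all three terms are bounded by a constant times the largest current step size. By Doob's inequality, the martingale stays below $\nu/2$ in norm with probability at least $1-C\Sigma$. After enlarging $C$, we may assume that each of the three terms is at most $\nu/8$, since otherwise the claim is vacuous.

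On this event, subtract the martingale from the iterates and interpolate linearly, using the feedforward step sizes as time increments. The result is a $\nu$-trajectory, so it stays in $\mathcal U$ and the stopping never occurs. Its readout circles the annulus forever. The martingale is bounded in $L^2$ and converges almost surely, so the iterates of $W$ do not converge. ∎

### 5.1 Exact responses

In Corollary 1, the weights along a trajectory move a fixed distance over a fixed time, however large $\rho$ is. We now show that this is impossible if (4) is replaced by global maximization. For a lag $\Delta>0$, define
$$\mathcal M(\Delta)=\limsup_{T\to\infty}\frac1T\int_0^T|W(t+\Delta)-W(t)|^2\,dt.$$
The following result is in the spirit of two-timescale analyses (Borkar, 1997; Lin et al., 2020). It needs neither a smooth payoff nor a unique optimal $L$.

**Theorem 3 (Fast inhibition with exact responses).** *Consider (5) with bounded inputs, constant $\rho$, and responses in $\arg\max_{y\ge0}\{y^\top b-\frac12y^\top Ly\}$. Let $\mathcal K$ be a compact set of admissible states on which $L$ has positive diagonal. For every $\Delta$, we have $\mathcal M(\Delta)\to0$ as $\rho\to\infty$, uniformly over trajectories that stay in $\mathcal K$. If $W$ is never clipped along such a trajectory, then*
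$$\mathcal M(\Delta)\le\frac{\operatorname{diam}(\mathcal K)^2}{2\rho}\,e^{(1+\kappa n)\Delta}.$$

*Proof.* Let $\Psi(W,L)=\mathbb E\max_{y\ge0}\{y^\top Wx-\frac12y^\top Ly\}+\frac12\langle L,D\rangle$ and $V=\Psi-\Phi$. Let $v_0$ be the oscillation of $V$ on $\mathcal K$. Using the response at $(W,L)$ as a candidate at $(W',L')$ gives
$$\Psi(W',L')-\Psi(W,L)\ge\langle\mathbb E[yx^\top],W'-W\rangle-\tfrac12\langle\mathbb E[yy^\top]-D,L'-L\rangle.$$
This inequality is preserved by convex combinations and limits. Along a trajectory, we may therefore replace $\mathbb E[yx^\top]$ by $\dot W+\nabla\Phi(W)-\Gamma_W$, and $\mathbb E[yy^\top]-D$ by $(\dot L-\Gamma_L)/\rho$.

Take $(W,L)=\theta(t')$ and $(W',L')=\theta(t)$. The term containing $\Gamma_L$ is nonnegative and can be dropped. Using $\nabla^2\Phi\preceq(1+\kappa n)I$ and integrating over $t'\in[t-\Delta,t]$, we obtain
$$
\begin{aligned}
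|W(t)-W(t-\Delta)|^2\le\frac{\operatorname{diam}(\mathcal K)^2}{2\rho}+\int_{t-\Delta}^t\Big[&(1+\kappa n)|W(t)-W(t')|^2\\
&+2\big(V(\theta(t))-V(\theta(t'))\big)+2\langle\Gamma_W(t'),W(t)\rangle\Big]dt'.
\end{aligned}\tag{10}
$$
When (10) is integrated over any interval of $t$, the term containing $V$ telescopes and contributes at most $v_0\Delta^2$. If $\Gamma_W=0$, averaging gives
$$\mathcal M(\Delta)\le\frac{\operatorname{diam}(\mathcal K)^2}{2\rho}+(1+\kappa n)\int_0^\Delta\mathcal M(\Delta')\,d\Delta',$$
and Grönwall's inequality proves the stated bound.

In general, an entry of $W$ has derivative zero almost everywhere on its zero set. Hence $\Gamma_W$ and $\dot W$ are bounded independently of $\rho$. Fix $T$, and take any sequence of trajectory segments with $\rho\to\infty$, shifted to $[-1,T+\Delta]$. Along a subsequence, $W$ converges uniformly to a Lipschitz curve $\bar W$. Integrate (10) with lag $\Delta'\le1$ over $[0,T+\Delta]$ and pass to the limit:
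$$\int|\bar W(t)-\bar W(t-\Delta')|^2dt\le v_0\Delta'^2+O(\Delta'^3)+C\Delta'\sum_{i,j}\int\bar W_{ij}(t)\,\mathbb 1\Big[\min_{[t-\Delta',t]}\bar W_{ij}=0\Big]dt.$$
The last integrand is $O(\Delta')$, and for each fixed $t$ it vanishes once $\Delta'$ is small. Dividing by $\Delta'^2$ and using dominated convergence gives $\int|\dot{\bar W}|^2\le v_0$. Hence $\int_0^T|\bar W(t+\Delta)-\bar W(t)|^2dt\le v_0\Delta^2$.

The segments were arbitrary, so $\limsup_{\rho\to\infty}\sup\mathcal M(\Delta)\le v_0\Delta^2/T$, where the supremum is over trajectories in $\mathcal K$. Now let $T\to\infty$. ∎

## 6 CLOSING REMARKS

We have shown that no separation of learning rates guarantees convergence of Földiák's network or of the correlation game. The obstruction lies in the response map, whose jumps need not be normal to the surfaces on which they occur. In the correlation game, exact responses remove this obstruction.

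Our datasets are constructed for the purpose. The motion they produce is small and is driven by rare inputs, although its size does not depend on the learning rates. It occurs from an open set of initial states, and we make no claim about the others. Theorem 2 also uses positive weight decay and a fixed update order from rest. It remains open which conditions on the data guarantee convergence with the original response rules.

## A PROOF OF THEOREM 2

Number the neurons $0,1,2,3$ in their update order. We call neuron $0$ the hub and the others leaves.

### A.1 A background equilibrium

Put $c=4/5$, so that $c^2<1<2c^2$, and put $d'=d/(1-2d^2)\in(0,1)$. Define
$$Y_0^*=\sqrt{1-2d^2}\,(e_0+d'e_1),\quad Y_1^*=\sqrt{1-dd'}\,e_1,\quad Y_2^*=e_2+de_0,\quad Y_3^*=e_3+de_0,$$
and let $I_l$ be the support of $Y_l^*$. The matrix $\sum_lY_l^*Y_l^{*\top}$ agrees with $D$ on the diagonal and on the hub–leaf entries. Its leaf–leaf entries are zero.

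Define $s_1,s_2>0$ by
$$1/s_1-s_1=c(1/d'-d'),\qquad s_2-1/s_2=c(1/d-d).\tag{11}$$
Then $d'<s_1<1<s_2$. Let $\hat L$ have unit diagonal, hub–leaf entries $c$ and leaf–leaf entries $0$. For a scale $s_0>0$, set
$$S=s_0\operatorname{diag}(1,s_1,s_2,s_2),\qquad L^*=S\hat LS.$$
Each block $L^*_{I_lI_l}$ is positive definite. By (11), it has the restriction of $Y_l^*$ as an eigenvector. Call the eigenvalue $\sigma_l$.

The background distribution is uniform on the four contexts $2\sqrt{\sigma_l}\,e_l$, and we write $\mathbb E_0$ for its expectation. Let $W^*$ be the invertible matrix with columns $\sqrt{\sigma_l}\,Y_l^*$.

Near $(W^*,L^*)$, consider any fixed point of (4) for context $l$. Neurons outside $I_l$ have small drives and hence small activities. The activities in $I_l$ then maximize a strictly concave function with nearly nominal coefficients, so they are close to $2Y_l^*$. If $l\ne1$, the active hub silences every neuron outside $I_l$. If $l=1$, neuron $1$ silences the hub, while leaves $2$ and $3$ may be slightly active.

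### A.2 Stability uniformly in the learning rate

Consider the system
$$\dot W^c=\mathbb E_0[y(x^c)^\top]-W^c+E_1,\qquad\dot L=\rho\,(\mathbb E_0[yy^\top]-D+E_2)+\Gamma_L,\qquad|E_1|,|E_2|\le\epsilon'.\tag{12}$$
We claim that there is $\rho_1$, depending only on $d$, with the following property. For all small $\epsilon'$, the point $(W^*,L^*)$ has an open neighborhood $\mathcal C$ of diameter $O(\epsilon')$ whose faces are repelling for every $\rho\ge s_0^2\rho_1$.

Dividing $x^c$ and $W^c$ by $s_0$, and $L$ by $s_0^2$, preserves responses and replaces $\rho$ by $\rho/s_0^2$. It therefore suffices to prove the claim for $s_0=1$.

First consider the entries that vanish at equilibrium. A leaf–leaf entry of $L$ decreases whenever it exceeds $\nu$, because its correlation is below $d$. It cannot fall below $-\nu$, so it stays in $(-\epsilon',\epsilon')$.

For $i\notin I_l$, the Hebbian term for $W^c_{il}$ is zero unless $l=1$ and $i\in\{2,3\}$. In that case it lies between $0$ and $(\sigma_1/L_{ii})(W^c_{i1})_+$, and $\sigma_1/L_{ii}$ is close to $s_1^2/s_2^2<1$. Thus the faces $|W^c_{il}|=C_0\epsilon'$ are repelling for a fixed $C_0$. All these entries affect the remaining equations by $O(\epsilon')$.

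Let $w^{(l)}$ be column $l$ of $W^c$ restricted to $I_l$, and let $w$ collect these vectors. Let $\Lambda$ be the diagonal and hub–leaf part of $L$. Put
$$Y_l=\sqrt{\sigma_l}\,L_{I_lI_l}^{-1}w^{(l)},$$
extended by zeros, and let $H$ be the diagonal and hub–leaf part of $\sum_lY_lY_l^\top-D$. Then
$$\dot w^{(l)}=\sqrt{\sigma_l}\,(Y_l)_{I_l}-w^{(l)}+O(\epsilon'),\qquad\dot\Lambda=\rho\,(H+O(\epsilon')).$$

The seven distinct entries of $H$ determine the seven active entries of the $Y_l$ smoothly. Indeed, $H_{22}$ and $H_{02}$ determine $Y_2$, and $H_{33}$ and $H_{03}$ determine $Y_3$. Then $H_{00}$ and $H_{01}$ determine $Y_0$, and finally $H_{11}$ determines $Y_1$. Hence $|Y_l-Y_l^*|=O(|H|)$.

For a variation $\Lambda'$ of $\Lambda$, differentiation gives
$$\langle\Lambda',\partial_\Lambda H[\Lambda']\rangle=-2\sum_l(\Lambda'Y_l)_{I_l}^\top\,L_{I_lI_l}^{-1}\,(\Lambda'Y_l)_{I_l}.$$
Suppose this vanishes. The term $l=1$ gives $\Lambda'_{11}=0$. The term $l=0$ then gives $\Lambda'_{01}=\Lambda'_{00}=0$, and the last two terms give $\Lambda'=0$. So $\partial_\Lambda H$ is negative definite, and $(w,H)$ are local coordinates. For some $c'>0$,
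$$\dot w=-(w-w^*)+O(|H|+\epsilon'),\qquad\frac{\mathrm d}{\mathrm dt}|H|\le-\rho\,\big(c'|H|-O(\epsilon')\big)+O(|\dot w|).$$
Choose $C_1$ so that the bracket is at least $\epsilon'$ when $|H|=C_1\epsilon'$. Next choose $C_2$ so that the face $|w-w^*|=C_2\epsilon'$ is repelling. Within these bounds $|\dot w|=O(\epsilon')$, so the face $|H|=C_1\epsilon'$ is repelling for all $\rho$ above a constant $\rho_1$. This proves the claim.

From now on, fix $s_0$ so small that $s_0^2\rho_1\le\rho_0$ and every entry of $W^*\mathbf 1$ is at most $w_0/4$.

### A.3 Four switches

At $L^*$, use the variables $\hat b=S^{-1}b$ and $\hat y=Sy$, which turn (4) into coordinate ascent for $\hat L$. For positive drives, the successive hub activities start at $\hat b_0$ and are the iterates of
$$v\mapsto\big(v+\varphi(v)\big)_+,\qquad\varphi(v)=\hat b_0-v-c\sum_{i=1}^3(\hat b_i-cv)_+.$$
This map is continuous, nondecreasing and at most $\hat b_0$. The iterates therefore decrease to its largest fixed point.

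For $q\in(0,c)$ and $M>0$, consider drives near
$$\hat b^\circ=(1+cM,\ c+M,\ c,\ q).$$
The slope of $\varphi$ is $-1+c^2\,\#\{i\ge1:\hat b_i>cv\}$. Since $c^2<1<2c^2$, its maximum is at $v=\hat b_2/c$. The maximum equals $-\phi/c$, where
$$\phi=-c\hat b_0+c^2\hat b_1+(1-c^2)\hat b_2.$$
Note that $\phi$ vanishes at $\hat b^\circ$. There are two cases.

- If $\phi<0$, the largest fixed point lies just above $\hat b_2/c$. The active neurons are $\{0,1\}$, and $\hat y\to(1,M,0,0)$ as $\hat b\to\hat b^\circ$.
- If $\phi>0$, then $\varphi<0$ everywhere. The active neurons are $\{1,2,3\}$, and $\hat y\to(0,c+M,c,q)$.

In both cases, silent neurons have strictly negative net input and the active block of $L^*$ is positive definite. Near the limit, a sweep sets the silent neurons to zero and acts as a Gauss–Seidel iteration on this block. It is thus a contraction in a suitable norm, and remains so for nearby $(b,L)$. Finitely many sweeps depend continuously on $(b,L)$, so the response is jointly continuous there.

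We have found a switch at $b^\circ=S\hat b^\circ$, with normal and jump
$$n_+=S^{-1}(-c,\ c^2,\ 1-c^2,\ 0),\qquad J_+=S^{-1}(-1,\ c,\ c,\ q).$$
Exchanging leaves $2$ and $3$ gives a switch with normal $n_-$ and jump $J_-$. Define
$$\pi(q)=s_0^{-2}\big(c+c^3/s_1^2+(1-c^2)q/s_2^2\big).$$
Then $n_\pm^\top J_\pm=\pi(c)$ and $n_\mp^\top J_\pm=\pi(q)$. Choose distinct $q_1,q_2\in(0,c)$, and let $P$ have rows $(n_++n_-)/2$ and $(n_+-n_-)/2$. Assumption 1 holds with
$$a_i=1,\qquad a_i'=\frac{\pi(c)-\pi(q_i)}{\pi(c)+\pi(q_i)}\in(0,1).$$

We also need these drives to come from nonnegative contexts. Expand $b^\circ/s_0$ in the basis $e_0+d'e_1,\ e_1,\ Y_2^*,\ Y_3^*$. The coefficients are
$$cM+O(1),\qquad(s_1-cd')M+O(1),\qquad s_2c,\qquad s_2q.$$
Since $s_1>d'$, we can fix $M$ so that all are positive. Then $(W^*)^{-1}b^\circ$ is strictly positive for each of the four switches.

### A.4 The dataset and the invariant set

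Take the probes of Proposition 2, and put $\bar w=w_0\mathbf 1-W^*\mathbf 1$. Fix $\chi>0$ so small that the contexts
$$x_r^c=(W^*)^{-1}(b_r-\chi\bar w)$$
are positive for all small $\delta$. We choose the remaining constants in the order $\delta,\epsilon',\epsilon,\nu$.

Put $R^2=\Omega\delta/\epsilon$, and let $N$ be the least multiple of $4m$ with $N\ge2mR^2/\chi^2$. As $\epsilon\to0$, we have $N\to\infty$ and $\epsilon N\to2m\Omega\delta/\chi^2$.

Let $\Xi\in\mathbb R^{N\times2m}$ have columns with disjoint supports of size $N/(2m)$, on which the entries are $\pm\sqrt{2m/N}$ with equally many of each sign. Then $\Xi^\top\Xi=I$ and $\Xi^\top\mathbf 1=0$.

With probability $1-\epsilon$, draw a background context and set $x^s=0$. With probability $\epsilon\omega_r/\Omega$, draw
$$(x_r^c,\ R\,\Xi\xi_r+\chi\mathbf 1).$$
All inputs are nonnegative, and their dimension is $n=N+4$. Define
$$Z=RW^s\Xi/\delta,\qquad\vartheta=\kappa(w_0\mathbf 1-W\mathbf 1),\qquad\bar\vartheta=\frac{\kappa w_0}{1+\kappa n}<\frac{w_0}N.$$
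Let $\mathcal U$ be given by (9), by $(W^c,L)\in\mathcal C$, and by
$$\bar\vartheta/3<\vartheta_i<2\bar\vartheta,\qquad W_{ij}>\bar\vartheta/4\quad\text{for all }i,j.\tag{13}$$
This set is bounded, because the entries of $W$ are positive and its row sums are below $w_0$. For small $\nu$, there is no clipping of $W$ in $\mathcal U$. Writing $G=\mathbb E[yx^\top]$, we have
$$\dot W=G-W+\vartheta\mathbf 1^\top,\qquad\dot\vartheta=\kappa(w_0\mathbf 1-G\mathbf 1)-(1+\kappa n)\vartheta.$$
We check the three groups of faces.

First, $G\ge0$ and $G\mathbf 1=W^*\mathbf 1+O(\epsilon'+\epsilon+\epsilon N\chi)$. Our choices make each entry of $G\mathbf 1$ at most $w_0/2$. Hence all faces in (13) are repelling.

Second, the variables $(W^c,L)$ satisfy (12) with errors $O(\epsilon+1/N)$, which are at most $\epsilon'$ for small $\epsilon$. The faces of $\mathcal C$ are therefore repelling for every $\rho\ge\rho_0$.

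Third, $W^s\mathbf 1=\bar w+O(\epsilon'+1/N)$, so probe $r$ receives the drive
$$W^cx_r^c+\delta Z\xi_r+\chi W^s\mathbf 1=b_r+\delta Z\xi_r+O(\epsilon'+1/N).$$
Since $\Xi^\top\mathbf 1=0$, the competition term drops out of the equation for $Z$, leaving
$$\dot Z=\sum_r\omega_ry_r\xi_r^\top-Z.$$
Propositions 1 and 2 give the remaining faces, and (2) with $c_0=h^2$.

It remains to show that every $Z$ in (9) is attained. Start from $(W^*,L^*)$ and raise its zero entries to $\bar\vartheta$. The resulting $(W^c,L)$ lies in $\mathcal C$ for small $\epsilon$. Set
$$W^s=\frac\delta RZ\Xi^\top+\frac1N\Big((w_0-\bar\vartheta/\kappa)\mathbf 1-W^c\mathbf 1\Big)\mathbf 1^\top.$$
This state has the prescribed $Z$ and has $\vartheta=\bar\vartheta\mathbf 1$. The entries of the first term are $O(\delta/N)$, and those of the second are at least $w_0/(2N)$. Thus (13) holds for small $\delta$, and the state lies in $\mathcal U$ with all entries positive. ∎
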